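\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bA}{\bm{A}}
\newcommand{\zero}{\bm{0}}
\newcommand{\Proj}{\bm{\Pi}}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\relint}{relint}

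\title[A kinematic formula for a cone and its polar]{A Kinematic Formula for a Cone and its Polar: Intrinsic volumes and the Tutte polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conic kinematic formula averages over the orthogonal group, and the Klivans-Swartz relation for hyperplane arrangements can be read as an average over sign changes. We show that both are specializations of one identity in two variables, in which the same block rotation acts on a cone and on its polar. In the case of sign changes, it expresses the Tutte polynomial of a real matroid through intrinsic volumes. More generally, we determine exactly when a linear system involving a polyhedral cone and its polar obeys a kinematic formula. Applications include a characterization of column sufficient matrices, an angle formula for the interlace polynomial, and a Spitzer identity for cones.
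\end{abstract}

\maketitle

\section{Introduction}

Most exact computations with conic intrinsic volumes go back to one of two results. The kinematic formula~\cite{Gla95,Sch17} gives the mean intrinsic volumes of the intersection of a subspace with a randomly rotated cone, and is the basis of the theory of phase transitions in convex optimization~\cite{ALMT14}. The relation of Klivans and Swartz~\cite{KS11} says that the intrinsic volumes of the regions of a hyperplane arrangement add up to the unsigned coefficients of its characteristic polynomial. Amelunxen and Lotz~\cite{AL17} present the two side by side, and use the first, together with Zaslavsky's theorem, to extend the second to faces of every dimension.

The regions of an arrangement are the intersections of a subspace $L\subseteq\R^n$ with the images of an orthant under $O(1)^n$. Both results are therefore averages over a group of the form $O(d_1)\times\dots\times O(d_n)$. This suggests two questions. Are they cases of a single formula? And since the characteristic polynomial is only a slice of the Tutte polynomial, what does the second variable measure? The answer is that it measures the polar cone. If $C$ is a product of closed convex cones, $\bQ$ rotates the factors independently, and $L$ is an \emph{arbitrary} subspace of codimension $m$, then we prove that
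\begin{equation}\label{eq:intro}
 \E\big[P_{L\cap \bQ C}(s)\,P_{L^\perp\cap \bQ C^\circ}(t)\big]=\sum_{\bk}v_{k_1}(C_1)\cdots v_{k_n}(C_n)\,s^{|\bk|-r(\bk)}\,t^{m-r(\bk)}.
\end{equation}
Here $P$ is the generating polynomial of the intrinsic volumes, and $r$ is the rank function of a polymatroid attached to $L$. The kinematic formula lies on the line $t=1$, and the theorems of Zaslavsky, Klivans-Swartz and Amelunxen-Lotz lie on the line $t=-1$.

The essential feature of~\eqref{eq:intro} is that each rotation is used twice. The closest earlier result that we know of is the formula of Amelunxen~\cite[Theorem 1.6]{Ame14} for expressions built from intersection, sum and polarity. It requires each cone to appear only once, and it can fail when a cone appears along with its polar~\cite[Remark 1.7]{Ame14}. For linear sections of $\bQ C\times\bQ C^\circ$ we find the precise obstruction: a kinematic formula holds if and only if the section almost surely satisfies complementary slackness.

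The proofs combine two known tools. One is the additivity of the normal bundle, familiar from the theory of curvature measures~\cite{Zah87}. The other is the spherical Hadwiger theorem, recently established by Knoerr~\cite{Kno26} and by Wang and Wu~\cite{WW26}, see also Lotz~\cite{Lot26}. We include short proofs of the versions that we need. The idea of approaching the Klivans-Swartz relation through identities of indicator functions is due to Backman, Manecke and Sanyal~\cite{BMS21}.

Section~\ref{sec:prelim} collects facts on intrinsic volumes, valuations and polymatroids. In Section~\ref{sec:kin} we prove the kinematic formula for a cone and its polar, together with its converse. Section~\ref{sec:tutte} contains the proof of~\eqref{eq:intro}, its specializations, and some applications.

\subsection{Notation and conventions}
Cones are convex and, unless we say otherwise, polyhedral. We fix a decomposition $\R^d=\R^{d_1}\times\dots\times\R^{d_n}$. The letter $C$ denotes a product of cones $C_i\subseteq\R^{d_i}$, and $\bQ$ is a uniformly random element of $O(d_1)\times\dots\times O(d_n)$. For an integer vector $\bk$ with $0\le k_i\le d_i$ we put
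\[
 |\bk|=k_1+\dots+k_n,\qquad v_{\bk}(C)=\prod_{i=1}^n v_{k_i}(C_i),\qquad E_{\bk}=\R^{k_1}\times\dots\times\R^{k_n}\subseteq\R^d.
\]

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{AL17} for background. The set of faces of a cone $D$ is $\F(D)$, its polar is $D^\circ$, and $N_FD=D^\circ\cap\lin(F)^\perp$ is the normal face of $F\in\F(D)$.

\subsection{Duality}
The \emph{normal bundle} of $D$ is the set
\[
 \Nor(D)=\{(\bx,\by)\in D\times D^\circ:\ip{\bx}{\by}=0\}=\bigcup_{F\in\F(D)}F\times N_FD.
\]
It is a union of faces of $D\times D^\circ$. For a subspace $E$ we have $\Nor(E)=E\times E^\perp$. A sum of non-positive numbers vanishes only if each of them does, so after reordering coordinates
\begin{equation}\label{eq:norprod}
 \Nor(C)=\Nor(C_1)\times\dots\times\Nor(C_n).
\end{equation}
We use Farkas' Lemma in the following form: if $D$ has non-empty interior, then a subspace $L$ meets this interior if and only if $L^\perp\cap D^\circ=\zero$.

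\subsection{Intrinsic volumes}
Let $D$ be a cone in a Euclidean space $E$, and let $\bg$ be a standard Gaussian vector in $E$. Write $v_F(D)$ for the probability that the projection $\Proj_D(\bg)$ lies in $\relint F$. The intrinsic volume $v_k(D)$ is the sum of these numbers over the $k$-dimensional faces, and $P_D(t)=\sum_kv_k(D)t^k$. We have $P_D(1)=1$. The Gauss-Bonnet relation says that $P_D(-1)=0$ unless $D$ is a subspace, and the relation of Sommerville and Gr\"unbaum~\cite[Corollary 4.3]{AL17} reads
\begin{equation}\label{eq:somm}
 P_D(-t)=\sum_{F\in\F(D)}(-1)^{\dim F}P_F(t).
\end{equation}

The Euler characteristic $\chi$ of a finite union of compact convex sets depends linearly on its indicator function, and equals one for a non-empty compact convex set. For $t>1$, let $B_t(E)$ be the random closed ball in $E$ with centre $\bg$ and with an independent radius $R$ such that $\Prob\{R\ge u\}=e^{-(t^2-1)u^2/2}$ for $u\ge0$.

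\begin{lemma}\label{lem:ball}
For $t>1$ we have $P_D(t)=t^{\dim E}\,\E[\chi(B_t(E)\cap D)]$.
\end{lemma}

\begin{proof}
The ball meets $D$ with probability $\E\exp(-(t^2-1)\operatorname{dist}(\bg,D)^2/2)$. By the Steiner formula~\cite[Theorem 3.1]{AL17}, the squared distance is a mixture, with weights $v_k(D)$, of chi-squared variables with $\dim E-k$ degrees of freedom. The probability is thus $\sum_kv_k(D)t^{k-\dim E}$.
\end{proof}

The Steiner formula, and hence the lemma, holds for all closed convex cones~\cite{MT14}.

For polyhedral cones, the sets to which we apply $\chi$ always form a semialgebraic family of compact sets. By Hardt's triviality theorem~\cite[Theorem 9.3.2]{BCR98}, their Euler characteristic takes finitely many values, each on a semialgebraic set of parameters. It is in particular a bounded Borel function, which justifies our uses of Fubini's Theorem.

\subsection{Valuations}
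A real function $\varphi$ on cones is a \emph{valuation} if it extends linearly to the span of their indicator functions. We call it \emph{regular} if, for each $N$, its value on the cone generated by $N$ vectors is a bounded Borel function of these vectors. By Lemma~\ref{lem:ball} and interpolation, the $v_k$ are regular valuations. Hence $P_X$ is defined whenever $1_X$ is a linear combination of indicator functions of cones, and Lemma~\ref{lem:ball} remains true for finite unions of cones. M\"obius inversion in the face lattice gives $1_{\relint D}=\sum_F(-1)^{\dim D-\dim F}1_F$, so that~\eqref{eq:somm} becomes
\begin{equation}\label{eq:relint}
 P_{\relint D}(t)=(-1)^{\dim D}P_D(-t).
\end{equation}

The next statement is a form of the spherical Hadwiger theorem~\cite{Kno26,WW26}. The proof is a variant of the averaging argument of Wang and Wu, as simplified in~\cite[Theorem 3.8]{Lot26}.

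\begin{proposition}\label{prop:had}
A regular $O(e)$-invariant valuation $\varphi$ on cones in $\R^e$ satisfies $\varphi=\sum_{k=0}^e\varphi(\R^k)\,v_k$.
\end{proposition}

\begin{proof}
After subtracting the right-hand side, we may assume that $\varphi$ vanishes on subspaces. We show $\varphi=0$ by induction on $e$, the case $e=0$ being trivial. The induction hypothesis applies to $D\mapsto\varphi(D\times\zero)$ and $D\mapsto\varphi(D\times\R)$. Thus $\varphi$ vanishes on every cone that has empty interior or contains a line. It follows that $\varphi$ respects linear relations that hold outside finitely many hyperplanes $H_j$. Indeed, if a combination $f$ of indicator functions of cones is supported in $\bigcup_jH_j$, then $f=f\cdot(1-\prod_j(1-1_{H_j}))$ is a combination of indicator functions of cones with empty interior.

Let $D$ be pointed with non-empty interior, and let $\bg$ be Gaussian. For a facet $F$, let $\bg_F\in\{\bg,-\bg\}$ be the vector on the side of $\lin(F)$ opposite to $D$. A line parallel to $\bg$ that meets $D$ and avoids the faces of codimension at least two meets $D$ in an interval. Each endpoint of this interval lies on one facet $F$, and the line leaves $D$ there in the direction $\bg_F$. Therefore, outside finitely many hyperplanes,
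\[
 1_{D+\R\bg}=1_D+\sum_{F\text{ facet}}1_{F+\R_{\ge0}\bg_F},
\]
and so $\varphi(D)=-\sum_F\varphi(F+\R_{\ge0}\bg_F)$. Reflection in $\lin(F)$ shows that $\varphi(F+\R_{\ge0}\bg_F)$ and $\varphi(F-\R_{\ge0}\bg_F)$ have the same expectation. Their sum is $\varphi(F+\R\bg)+\varphi(F)=0$, so both expectations vanish. Hence $\varphi(D)=0$.
\end{proof}

\subsection{The polymatroid of a subspace}\label{sec:poly}
Let $L\subseteq\R^d$ be a subspace of codimension $m$. For $S\subseteq\{1,\dots,n\}$, let $\rho(S)$ be the dimension of the orthogonal projection of $\bigoplus_{i\in S}\R^{d_i}$ to $L^\perp$. The function $\rho$ defines a polymatroid, in which the rank of a vector $\bk$ is
\[
 r(\bk)=\min_S\Big(\rho(S)+\sum_{i\notin S}k_i\Big).
\]
By Rado's theorem (see~\cite{Lov77}), $r(\bk)$ is the dimension of the space spanned by $k_i$ generic vectors from the projection of each $\R^{d_i}$. It is therefore almost surely the dimension of the projection of $\bQ E_{\bk}$. Passing to the kernel, and to the orthogonal complement of the image, we get almost surely
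\begin{equation}\label{eq:dims}
 \dim(L\cap\bQ E_{\bk})=|\bk|-r(\bk),\qquad \dim(L^\perp\cap\bQ E_{\bk}^\perp)=m-r(\bk).
\end{equation}
If all $d_i=1$, then $\rho$ is the rank function of the column matroid $M$ of any matrix with kernel $L$. Its Tutte polynomial is
\[
 T_M(x,y)=\sum_S(x-1)^{m-\rho(S)}(y-1)^{|S|-\rho(S)}.
\]

\section{Kinematics for a cone and its polar}\label{sec:kin}

The known conic kinematic formulas all say that, on average, a randomly rotated cone may be replaced by a random subspace whose dimension is distributed according to the intrinsic volumes. In this section we decide when this remains true if the polar cone is rotated along with the cone.

Let $\Gamma\subseteq\R^d\times\R^d$ be a linear subspace. We measure intrinsic volumes in $\Gamma$ with respect to an arbitrary inner product. The dimension of $\Gamma\cap(\bQ E_{\bk}\times\bQ E_{\bk}^\perp)$ is the nullity of a matrix that depends analytically on a point in a product of Grassmannians. It is thus almost surely constant, and we denote its value by $\nu_\Gamma(\bk)$.

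\begin{theorem}\label{thm:main}
Let $K=\Gamma\cap(\bQ C\times\bQ C^\circ)$. The kinematic formula
\begin{equation}\label{eq:main}
 \E[P_K(t)]=\sum_{\bk}v_{\bk}(C)\,t^{\nu_\Gamma(\bk)}
\end{equation}
holds if and only if, almost surely, $\ip{\bx}{\by}=0$ for all $(\bx,\by)\in K$. In general, the left-hand side minus the right-hand side equals
\begin{equation}\label{eq:defect}
 \E\Big[\sum_G(-1)^{\dim G}P_G(-t)\Big],
\end{equation}
where $G$ runs over the faces of $K$ on which $\ip{\bx}{\by}$ does not vanish identically.
\end{theorem}

The condition can often be read off from $\Gamma$ alone. Call $\Gamma$ \emph{monotone} if $\ip{\bx}{\by}\ge0$ for all $(\bx,\by)\in\Gamma$.

\begin{corollary}
If $\Gamma$ is monotone, then~\eqref{eq:main} holds for every $C$. For $n=1$ the converse is also true.
\end{corollary}

\begin{proof}
The first claim holds because $\ip{\bx}{\by}\le0$ on $K$. For the second, let $(\bx,\by)\in\Gamma$ with $\ip{\bx}{\by}<0$. If $C$ is a sufficiently narrow cone with $\bx$ in its interior, then $\by$ is in the interior of $C^\circ$. Hence $(\bx,\by)\in K$ for all $\bQ$ near the identity.
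\end{proof}

The mechanism behind Theorem~\ref{thm:main} is visible for $d=1$. The sets $D\times D^\circ$ for the two half-lines $D$ are opposite quadrants of the plane, and their indicator functions do not add up to anything linear. The normal bundles are the boundaries of these quadrants, and together they make up the two axes:
\[
 1_{\Nor(\R_{\ge0})}+1_{\Nor(\R_{\le0})}=1_{\Nor(\R)}+1_{\Nor(\zero)}.
\]
This is an instance of the classical additivity of the normal bundle.

\begin{lemma}\label{lem:add}
If $D_1,\dots,D_N$ are cones and $\sum_ja_j1_{D_j}=0$, then $\sum_ja_j1_{\Nor(D_j)}=0$.
\end{lemma}

\begin{proof}
It suffices to evaluate at a pair with $\ip{\bx}{\by}=0$. Consider the compact convex set $Z=\{\bz:\|\bz-\bx\|\le\varepsilon,\ \ip{\bz}{\by}=\varepsilon^2\}$. We claim that for each cone $D$ and all small $\varepsilon>0$,
\[
 1_{\Nor(D)}(\bx,\by)=1_D(\bx)-\chi(Z\cap D).
\]
If $\bx\notin D$, then all three terms vanish. If $\bx\in D$ and $\by\in D^\circ$, then $Z\cap D=\emptyset$. If $\bx\in D$ and $\by\notin D^\circ$, choose $\bw\in D$ with $\ip{\bw}{\by}=1$; then $\bx+\varepsilon^2\bw\in Z\cap D$. This proves the claim. One $\varepsilon$ serves for all the $D_j$, and the right-hand side is linear in $1_D$.
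\end{proof}

\begin{lemma}\label{lem:crofton}
Let $B\subseteq\R^d\times\R^d$ be compact, convex and semialgebraic. Then
\[
 \E[\chi(B\cap\Nor(\bQ C))]=\sum_{\bk}v_{\bk}(C)\,\E[\chi(B\cap\Nor(\bQ E_{\bk}))].
\]
\end{lemma}

\begin{proof}
Regard the left-hand side as a function of one factor $C_i$. It is a valuation by~\eqref{eq:norprod}, Lemma~\ref{lem:add} and the linearity of $\chi$. It is regular by Hardt's theorem, and it is $O(d_i)$-invariant because the Haar measure is. Apply Proposition~\ref{prop:had} for $i=1,\dots,n$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_0=\Gamma\cap\Nor(\bQ C)$, a set that need not be convex. Apply Lemma~\ref{lem:crofton} to a ball $B=B_t(\Gamma)$ that is independent of $\bQ$, and average over the ball. By Lemma~\ref{lem:ball},
\[
 \E[P_{K_0}(t)]=\sum_{\bk}v_{\bk}(C)\,t^{\nu_\Gamma(\bk)}
\]
for $t>1$, and hence as polynomials. Since $K_0$ is a union of faces of $K$, its complement in $K$ is the disjoint union of the relative interiors of the faces $G\not\subseteq K_0$. Together with~\eqref{eq:relint}, this gives the expression~\eqref{eq:defect}. In particular,~\eqref{eq:main} holds if $K=K_0$ almost surely.

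Otherwise, let $j$ be the largest integer for which the event $\{K\ne K_0,\ \dim K=j\}$ has positive probability. Almost surely, a face $G\not\subseteq K_0$ of dimension at least $j$ exists only on this event, and then $G=K$. The coefficient of $t^j$ in~\eqref{eq:defect} is therefore
\[
 \E\big[v_j(K)\,1_{\{K\neq K_0,\ \dim K=j\}}\big]>0,
\]
and~\eqref{eq:main} fails.
\end{proof}

\section{The Tutte polynomial}\label{sec:tutte}

The subspace $\Gamma=L\times L^\perp$ is monotone. For this choice $K$ is a product of two cones, and we can keep track of each with a variable of its own. We use the notation of Section~\ref{sec:poly}.

\begin{theorem}\label{thm:tutte}
Let $C_1,\dots,C_n$ be closed convex cones, and let $L\subseteq\R^d$ be any subspace of codimension $m$. Then
\begin{equation}\label{eq:tutte}
 \E\big[P_{L\cap \bQ C}(s)\,P_{L^\perp\cap \bQ C^\circ}(t)\big]=\sum_{\bk}v_{\bk}(C)\,s^{|\bk|-r(\bk)}\,t^{m-r(\bk)}.
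\end{equation}
If the $C_i$ are polyhedral, then the intrinsic volumes on the left may be taken with respect to arbitrary inner products on $L$ and on $L^\perp$.
\end{theorem}

We discuss some consequences before giving the proof. If $L$ is the diagonal of $\R^e\times\R^e$, then $r(\bk)=\min\{|\bk|,e\}$, and $t=1$ gives the kinematic formula for $\bQ_1C_1\cap\bQ_2C_2$, which is~\cite[Theorem 5.1]{AL17}. On the hyperbola $st=1$ the polymatroid drops out, and the right-hand side is $s^{-m}P_C(s)$. Differentiating at $s=1$, we find that the statistical dimension $\delta(D)=P_D'(1)$ satisfies
\[
 \E[\delta(L\cap\bQ C)]-\E[\delta(L^\perp\cap\bQ C^\circ)]=\delta(C)-m,
\]
however degenerate the position of $L$. If all $C_i$ are half-lines in $\R$, then $v_{\bk}(C)=2^{-n}$ and $C^\circ=-C$, and we obtain the following.

\begin{corollary}\label{cor:matroid}
Let $M$ be the column matroid of a real matrix with kernel $L\subseteq\R^n$. Then
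\[
 T_M(1+t,1+s)=\sum_{O}P_{L\cap O}(s)\,P_{L^\perp\cap O}(t),
\]
where $O$ runs over the $2^n$ closed orthants.
\end{corollary}

For a graph, the sum runs over all orientations, and the two cones consist of the non-negative flows and the non-negative tensions. The line $t=-1$ yields a Klivans-Swartz relation for arbitrary polyhedral factors.

\begin{corollary}\label{cor:faces}
Let $F=F_1\times\dots\times F_n$ be a face of $C$, and let $\bm f=(\dim F_i)_i$. Then
\begin{equation}\label{eq:faces}
 \E\big[P_{L\cap\bQ F}(s)\,1_{\{L\cap\bQ\relint F\ne\emptyset\}}\big]=\sum_{\bk}(-1)^{r(\bm f)-r(\bk)}\,v_{\bk}(F)\,s^{|\bk|-r(\bk)}.
\end{equation}
The sum of~\eqref{eq:faces} over all $F$ with $|\bm f|-r(\bm f)=j$ is the expected sum of $P_G(s)$ over the $j$-dimensional faces $G$ of $L\cap\bQ C$.
\end{corollary}

\begin{proof}
Suppose first that $F=C$ has non-empty interior. Then $r(\bm f)=m$, and $L^\perp\cap\bQ C^\circ$ is pointed. By Gauss-Bonnet and Farkas' Lemma, $P_{L^\perp\cap\bQ C^\circ}(-1)$ is the indicator in~\eqref{eq:faces}, so the claim is~\eqref{eq:tutte} with $t=-1$.

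In general, write $\bQ=\bQ'\bQ''$ with independent factors, where $\bQ'$ is distributed like $\bQ$ and $\bQ''$ is uniform in $\prod_iO(\lin F_i)$. Condition on $\bQ'$, and apply the first case in the space $\bQ'\lin(F)$ to its intersection with $L$. By~\eqref{eq:dims} and Fubini's Theorem, the rank function of this intersection almost surely agrees with $r$ for $\bk\le\bm f$. This proves~\eqref{eq:faces}. Finally, the relative interiors of the faces of $L\cap\bQ C$ are the non-empty sets $L\cap\bQ\relint F$, and such a set almost surely has dimension $|\bm f|-r(\bm f)$.
\end{proof}

With $s=1$ we get the expected $f$-vector of $L\cap\bQ C$. To recover~\cite[Theorem 6.1]{AL17}, let $\A$ be an arrangement with normals $\bm a_1,\dots,\bm a_n$. We may assume that these span the ambient space. Identify that space, with its inner product, with $L=\{(\ip{\bm a_i}{\bx})_i\}\subseteq\R^n$, and let $C=\R^n_{\ge0}$. For a flat $X$ of $\A$, let $J$ index the hyperplanes that do not contain $X$, and take $F=\R_{\ge0}^J$. After multiplication by $2^{|J|}$, the left-hand side of~\eqref{eq:faces} is the sum of $P_G(s)$ over the regions $G$ of the restriction $\A^X$. The right-hand side becomes Whitney's expansion of $(-1)^{\dim X}\chi_{\A^X}(-s)$, where $\chi_{\A^X}$ is the characteristic polynomial. It remains to sum over the flats of dimension $j$.

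\begin{proof}[Proof of Theorem~\ref{thm:tutte}]
Assume first that the $C_i$ are polyhedral. For $s,t>1$, let $B=B_s(L)\times B_t(L^\perp)$, where the two balls and $\bQ$ are independent. Since $\ip{\bx}{\by}=0$ on $B$,
\[
 B\cap\Nor(\bQ C)=(B_s(L)\cap\bQ C)\times(B_t(L^\perp)\cap\bQ C^\circ).
\]
By Lemma~\ref{lem:ball}, the mean Euler characteristic of this set for fixed $\bQ$ is
\[
 s^{m-d}\,t^{-m}\,P_{L\cap\bQ C}(s)\,P_{L^\perp\cap\bQ C^\circ}(t).
\]
The same holds with $E_{\bk}$ in place of $C$. Now~\eqref{eq:tutte} follows from Lemma~\ref{lem:crofton} and~\eqref{eq:dims}.

Intersection with $L$ is not a continuous operation on cones, so we regularize before passing to the general case. For a closed convex cone $D$, the map $R_D=2\Proj_D-\bm I$ is non-expansive. Every $\bz$ has a unique Moreau decomposition $\bz=\bx+\by$ with $(\bx,\by)\in\Nor(D)$, and $R_D(\bz)=\bx-\by$. The equation $R_L(\bx-\by)=\bx+\by$ means that $\bx\in L$ and $\by\in L^\perp$. Hence the fixed points of $R_LR_D$ form the cone
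\[
 \Phi(D)=(L\cap D)+(L^\perp\cap D^\circ).
\]
Fix $\bw\in\R^d$ and $0<\varepsilon<1$, and let $\bz_\varepsilon(D)$ be the fixed point of the contraction $\bz\mapsto\varepsilon\bw+(1-\varepsilon)R_LR_D(\bz)$. For a compact box $U\subset\R^d$, the set
\[
 B=\{(\bx,\by):\bx+\by=\varepsilon\bw+(1-\varepsilon)R_L(\bx-\by),\ \bx+\by\in U\}
\]
is a polytope. It meets $\Nor(D)$ in one point if $\bz_\varepsilon(D)\in U$, and not at all otherwise. Lemma~\ref{lem:crofton} therefore shows, for polyhedral $C$, that
\begin{equation}\label{eq:law}
 \E[\psi(\bz_\varepsilon(\bQ C))]=\sum_{\bk}v_{\bk}(C)\,\E[\psi(\bz_\varepsilon(\bQ E_{\bk}))]
\end{equation}
for indicators $\psi$ of boxes, and hence for all bounded continuous $\psi$.

For two cones $D,D'$ and $\bz=\bz_\varepsilon(D)$, the contraction property gives $\|\bz_\varepsilon(D')-\bz\|\le\|R_{D'}(\bz)-R_D(\bz)\|/\varepsilon$. Projections and intrinsic volumes are continuous in the conic Hausdorff metric, so~\eqref{eq:law} extends to closed convex $C_i$ by polyhedral approximation. By Browder's theorem~\cite{Bro67}, $\bz_\varepsilon(D)$ converges to the fixed point of $R_LR_D$ nearest to $\bw$ as $\varepsilon\to0$. Thus~\eqref{eq:law} also holds with $\Proj_{\Phi(\cdot)}(\bw)$ in place of $\bz_\varepsilon(\cdot)$. Now take
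\[
 \psi(\bz)=\exp\Big(-\tfrac{s^2-1}{2}\|\Proj_L(\bw-\bz)\|^2-\tfrac{t^2-1}{2}\|\Proj_{L^\perp}(\bw-\bz)\|^2\Big)
\]
and average over a Gaussian $\bw$. Its components in $L$ and $L^\perp$ are independent, so the computation of Lemma~\ref{lem:ball} in each of these spaces gives~\eqref{eq:tutte}.
\end{proof}

\begin{remark}
Two special cases are within reach of older methods. When $t=1$ the polar cone is absent, and one can apply the classical kinematic formula to one factor at a time; see~\cite{MT13} for iterations of this kind. Corollary~\ref{cor:matroid} can also be assembled from the Klivans-Swartz relation and the convolution formula for the Tutte polynomial~\cite{KRS99}.
\end{remark}

\subsection{Applications}
We finish with some consequences of Theorems~\ref{thm:main} and~\ref{thm:tutte}.

\subsubsection{Sufficient matrices and the interlace polynomial}
A real $n\times n$ matrix $\bA$ is \emph{column sufficient} if the inequalities $x_i(\bA\bx)_i\le0$, $1\le i\le n$, can hold simultaneously only with equality. This class comes from linear complementarity theory~\cite{CPV89}, and contains the skew-symmetric and the positive semidefinite matrices. Let $\bA_S$ be the principal submatrix indexed by $S$.

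\begin{proposition}
For $\sigma\in\{\pm1\}^n$ let $K_\sigma=\{\bx:\sigma_ix_i\ge0,\ \sigma_i(\bA\bx)_i\le0\text{ for all }i\}$. Then $\bA$ is column sufficient if and only if
\begin{equation}\label{eq:interlace}
 \sum_\sigma P_{K_\sigma}(t)=\sum_{S\subseteq\{1,\dots,n\}}t^{\dim\ker\bA_S}.
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} with $d_i=1$ and $C=\R^n_{\ge0}$ to the graph $\Gamma$ of $\bA$, identified with $\R^n$ through the first component. If $\bk$ is the indicator vector of $S$, then $\nu_\Gamma(\bk)=\dim\ker\bA_S$. The condition of the theorem is exactly column sufficiency.
\end{proof}

For skew-symmetric $\bA$, the right-hand side of~\eqref{eq:interlace} is the real version of the interlace polynomial~\cite{ABS04,AH04}, evaluated at $1+t$. For example, take a connected digraph in which all in- and out-degrees are two. The interlace matrix of an Euler circuit can be signed so as to be skew-symmetric with all principal minors in $\{0,1\}$, see~\cite{Bou87}. Its principal nullities are then the same over $\R$ and over $\mathbb F_2$, and by~\cite{CL72} they count circuits. Hence $\sum_\sigma v_j(K_\sigma)$ is the number of decompositions of the digraph into $j+1$ directed circuits.

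\subsubsection{Symmetric games}
Let $n=1$, let $\bA$ be skew-symmetric of rank $2q$, and put $K=\{\bx\in\bQ C:\bA\bx\in\bQ C^\circ\}$. This is the cone of optimal strategies of a symmetric zero-sum game. The form given by $\bA$ has nullity $\max\{k-2q,\,k\bmod2\}$ on a generic $k$-dimensional subspace, so Theorem~\ref{thm:main} gives
\[
 \E[P_K(t)]=\sum_kv_k(C)\,t^{\max\{k-2q,\ k\bmod2\}}.
\]
In the case of maximal rank we can also locate $K$. This gives a geometric realization of the variable $V^1$ of~\cite[Section 4]{AL17}, which takes an odd value $k$ with probability $2v_k(C)$. The analogue for the orthant and random sign changes is due to Brandl~\cite{Bra17}.

\begin{proposition}
Let $2q\ge d-1$, and let $C$ be pointed with non-empty interior. Then $K$ is almost surely a ray. For $F\in\F(C)$, the probability that $K\setminus\zero\subseteq\bQ\relint F$ is $2v_F(C)$ if $\dim F$ is odd, and zero otherwise.
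\end{proposition}

\begin{proof}
Let $E=\bQ\lin(F)$. Since $\ip{\bx}{\bA\bx}=0$, every point of $K\cap\bQ\relint F$ lies in $\{\bx\in E:\bA\bx\perp E\}$. Almost surely this space is $\zero$ if $\dim F$ is even, and a line $\R\bx$ if $\dim F$ is odd, where $\bA\bx\ne\zero$ unless $F=C$. The pointed convex cone $K$ is thus covered by finitely many lines, and is a ray or $\zero$.

Let $\dim F$ be odd. Given $E$, the cones $\bQ F$ and $\bQ N_FC$ are independently and uniformly rotated in $E$ and $E^\perp$. The product of their solid angles is $v_F(C)$. Hence each of the two disjoint events $\pm(\bx,\bA\bx)\in\bQ\relint F\times\bQ N_FC$ has probability $v_F(C)$. By Gauss-Bonnet, these probabilities add up to one.
\end{proof}

\subsubsection{A Spitzer identity}
Let $D\subseteq\R^e$ be a closed convex cone and let $1\le p\le e$. Let $\bA$ consist of $n\times n$ blocks of size $p\times e$, with independent standard Gaussian entries in the blocks on and below the diagonal, and zeros above. With $L=\ker\bA$, put
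\[
 W_n(s,t)=\E\big[P_{L\cap D^n}(s)\,P_{L^\perp\cap(D^\circ)^n}(t)\big].
\]
Let $G_n(s,t)$ be the same expectation when all blocks are Gaussian.

\begin{proposition}
As formal power series in $z$,
\[
 1+\sum_{n\ge1}W_n(s,t)z^n=\exp\Big(\sum_{n\ge1}G_n(s,t)\frac{z^n}{n}\Big).
\]
If $D$ is self-dual and $e=2p$, then $\Prob\{\ker\bA\cap D^n=\zero\}=\binom{2n}{n}4^{-n}$.
\end{proposition}

\begin{proof}
Since $\bA\bQ$ is distributed like $\bA$, Theorem~\ref{thm:tutte} applies. The generic rank of a matrix with a prescribed zero pattern is given by K\"onig's theorem, so almost surely
\[
 r(\bk)=\min_{0\le j\le n}\big(k_1+\dots+k_j+(n-j)p\big).
\]
Let $S_0=0,S_1,\dots$ be the random walk with steps $k-p$ taken with probability $v_k(D)$, and let $M_n=\max_{0\le j\le n}S_j$. Reading $\bk$ backwards, we get $W_n=\E[s^{M_n}t^{M_n-S_n}]$. For a full Gaussian matrix $r(\bk)=\min\{|\bk|,np\}$, so $G_n=\E[s^{S_n^+}]+\E[t^{S_n^-}]-1$. The first claim is now Spitzer's identity for the pair $(M_n,M_n-S_n)$, see~\cite{Spi56}.

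In the self-dual case the walk is symmetric, and $\E[(-1)^{S_n}]=0$ by Gauss-Bonnet. Since $(-1)^{S_n^+}+(-1)^{S_n^-}=1+(-1)^{S_n}$, we have $G_n(-1,1)=1/2$. The series at $(s,t)=(-1,1)$ is therefore $(1-z)^{-1/2}$. As $D$ is pointed, $W_n(-1,1)$ is the probability in question.
\end{proof}

\subsubsection{Log-concavity}
The intrinsic volumes of a cone are log-concave by a theorem of Fu and Wang~\cite{FW26}, and so are the numbers of independent sets of a matroid, see~\cite{BH20}. Through Theorem~\ref{thm:tutte}, the first fact and the real case of the second combine into one.

\begin{proposition}
The sequence $j\mapsto\E[v_0(L\cap\bQ C)\,v_j(L^\perp\cap\bQ C^\circ)]$ is log-concave.
\end{proposition}

\begin{proof}
By~\eqref{eq:tutte}, this is the coefficient sequence of $h(t,u,\dots,u)$, where
\[
 h(t,u_1,\dots,u_n)=\sum_{r(\bk)=|\bk|}v_{\bk}(C)\,t^{m-|\bk|}\,u_1^{k_1}\cdots u_n^{k_n}.
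\]
We may assume $h\neq0$. The sum runs over the independent vectors of a polymatroid, so the exponents $(m-|\bk|,\bk)$ form an M-convex set. Each sequence $v_k(C_i)$ is log-concave and supported on an interval. Hence $-\log v_{\bk}(C)$ is separable convex, and its restriction to this set is an M-convex function~\cite{Mur03}. By~\cite[Theorem 3.14]{BH20}, $h$ becomes Lorentzian when each monomial is divided by the factorials of its exponents. This property is preserved by identifying variables~\cite[Lemma 4.8]{BLP23}, and for a bivariate form it implies that the coefficients are log-concave.
\end{proof}

We do not know whether the coefficients in~\eqref{eq:faces} are always log-concave. For half-lines this is the real case of Huh's theorem~\cite{Huh12}.

\subsubsection{Read-once formulas}
Let $\Psi$ be an expression in $\cap$, $+$ and polarity in which each of $n$ variables occurs once. Let $\dim\Psi(\bk)$ be the dimension of its value on generic subspaces of $\R^e$ of dimensions $k_1,\dots,k_n$. The following was proved in~\cite[Theorem 1.6]{Ame14} for orthogonal $\bm T_i$, and the general case was left open in~\cite[Remark 1.7]{Ame14}.

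\begin{proposition}
For cones $C_i\subseteq\R^e$ and invertible linear maps $\bm T_i$ of $\R^e$,
\[
 \E\big[P_{\Psi(\bm T_1\bQ_1C_1,\dots,\bm T_n\bQ_nC_n)}(t)\big]=\sum_{\bk}v_{\bk}(C)\,t^{\dim\Psi(\bk)}.
\]
\end{proposition}

\begin{proof}
Polarity exchanges $\cap$ and $+$, and we have $(\bm T_i\bQ_iC_i)^\circ=\bm T_i^{-T}\bQ_iC_i^\circ$ and $v_k(C_i^\circ)=v_{e-k}(C_i)$. We may therefore assume that $\Psi$ involves no polarity. By induction on $\Psi$, the cone on the left is then $\bm M(L\cap\bQ C)$, for a subspace $L$ and a linear map $\bm M\colon L\to\R^e$ that depend only on $\Psi$ and the $\bm T_i$. Apply Lemma~\ref{lem:crofton} to
\[
 B=\{\bx\in L:\bm M\bx\in B_t(\R^e),\ \|\bx\|\le N\}\times\zero.
\]
The set $B\cap\Nor(\bQ C)$ is convex, and as $N\to\infty$ its Euler characteristic increases to that of $B_t(\R^e)\cap\bm M(L\cap\bQ C)$. Lemma~\ref{lem:ball} thus reduces the claim to $C=E_{\bk}$. In that case it holds because the subspaces $\bm T_i\bQ_i\R^{k_i}$ are almost surely generic.
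\end{proof}

\end{document}
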